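# Prequential posteriors can chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prequential posterior reweights a family of forecasting models by their cumulative predictive scores. When every model is wrong, the usual analysis pays for approximation error at first order, and the resulting rates are polynomially slower than the optimal ones. We show that the posterior update can avoid this loss. Suppose that the score is smooth and is exp-concave at the chosen learning rate, and replace the prior by the law of a random extrapolation between two of its draws. Then, on every data sequence, the regret of the posterior predictive is bounded by a chaining integral of the prior mass. A wide ReLU generator with independent, small-scale Student-$t$ weights needs no such modification. With bounded outputs, additive output noise and a small fixed learning rate, its energy score posterior attains the minimax regret over compositional Hölder classes, up to logarithmic factors and without knowing the class. Finally, we consider history-independent competitors: Gaussian means under the log score, and probabilities in $[1/4,3/4]$ under the Brier score. There, the worst-case regret of any forecasting method is matched by a prequential posterior, competitor by competitor, up to universal constants. All results concern the exact posterior.

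## 1 Introduction

Deep generative forecasting models (DGFMs) produce a probabilistic forecast by passing recent observations and latent noise through a neural network [2]. They can be simulated, but their likelihood is usually unavailable. Sinha Roy, Everitt, Robert and Dutta [1] proposed to assimilate data into such models with a *prequential posterior*. This is a generalized posterior [4] whose loss is a proper scoring rule [3] accumulated over one-step-ahead forecasts [5]. It is meant for dependent data and misspecified models.

The theory in [1] is asymptotic. It requires a limiting risk with a unique minimizer and a nonsingular Hessian, and it leaves deep models and shrinkage priors open. Other work treats the asymptotics of infinite-dimensional Gibbs posteriors [6], online learning with approximate posteriors [7], and the aggregation of finitely many forecasts under integral scores [8, 9]. We ask how well the posterior predictive of a rich model forecasts when nothing is assumed about the data.

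The difficulty is the approximation error. Suppose that $m$ parameters approximate some competing forecaster to accuracy $m^{-\alpha}$. If the competitor generates the data, the standard prior mass argument [10, 11] corresponds to a cumulative excess score of about $m+Tm^{-2\alpha}$ over $T$ steps. Its minimum is of order $T^{1/(1+2\alpha)}$. Otherwise the argument gives $m+Tm^{-\alpha}$, and hence only $T^{1/(1+\alpha)}$ [12]. Mixtures over a cover of the model really are suboptimal [13, 14]. Optimal rates for general classes have been obtained by other means: minimax arguments [15], aggregation of local minimizers [14], and layered chaining algorithms [16]. For Besov classes there are adaptive wavelet methods [17].

We show that a single posterior suffices, provided that its prior can *overshoot*. A forecaster that takes a correction $c$ times too far, with probability $1/c$, is right on average. It pays only a fraction $1/c$ of the cost of describing that correction. Repeating this across scales produces a chaining integral.

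The ingredients have precedents. Centred perturbations cancel first-order terms in the analysis of linear models and convex hulls [18, 19, 28]. Random telescoping sums are the basis of unbiased multilevel Monte Carlo [20]. Takeuchi and Barron [21] enlarged smooth parametric families to make Bayes mixtures asymptotically minimax, and Audibert and Bousquet [22] combined PAC-Bayesian deviation bounds with chaining. To our knowledge, the following results are new.

1. A chaining bound for the regret of a prequential posterior. It holds for every base prior and every data sequence, for smooth exp-concave scores (Theorem 2).
2. An oracle inequality for ReLU DGFMs with bounded outputs and independent Student-$t$ weights. For the energy score with output noise, it gives adaptive minimax regret up to logarithms (Theorems 5 and 6).
3. A complete class theorem for worst-case regret, up to universal constants, in two models with history-independent competitors (Theorem 7).

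Section 2 introduces the posterior and the chaining bound. Section 3 treats DGFMs, Section 4 gives the complete class theorem, and Section 5 concludes. The proofs are in the appendices.

## 2 Prequential posteriors for arbitrary data sequences

Let $y_1,\dots,y_T$ be any sequence in an observation space $\mathcal Y$. Forecasts are indexed by a separable normed space $(\mathcal H,\|\cdot\|)$, through a Markov kernel $h\mapsto Q^h$. For instance, $h$ may be a mean or a generator. A scoring rule assigns a measurable loss $S(Q^h,y)\in[0,\infty)$.

### 2.1 Prequential posteriors

A model provides forecasts $h_t^\theta\in\mathcal H$ for $\theta\in\Theta$. They are measurable in $\theta$ and may depend in any way on the information available before $y_t$. Given a prior $\pi$ and a learning rate $\gamma>0$, the prequential loss, the posterior and the posterior predictive are
$$
L_t(\theta)=\sum_{s\le t}S(Q^{h_s^\theta},y_s),\qquad
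\pi_t(d\theta)\propto e^{-\gamma L_t(\theta)}\pi(d\theta),\qquad
\bar Q_t=\int Q^{h_t^\theta}\,\pi_{t-1}(d\theta).
$$

A *competitor* is a sequence $g=(g_1,\dots,g_T)$ in a given subset $\mathcal H_0\subseteq\mathcal H$. It need not belong to the model, and it may be chosen in hindsight. The regret is
$$
\operatorname{Reg}_T(g)=\sum_{t=1}^T\big\{S(\bar Q_t,y_t)-S(Q^{g_t},y_t)\big\}.
$$
We measure distances along the observed path, by $\|v\|_T^2=\sum_{t\le T}\|v_t\|^2$. The prior mass function of $g$ is
$$
\varphi(r)=-\log\pi\{\theta:\|h^\theta-g\|_T\le r\}.
$$

### 2.2 Regret of the prequential posteriors

We first show that a prior confined to the set of competitors can forecast badly, even when that set is convex.

**Example.** Take the log score and $Q^h=\mathcal N(h,1)$, with $\gamma=1$. Split $T=n^3$ time points into $n$ equal blocks. Let $\Theta=[-1,1]^n$ and $h_t^\theta=\theta_i/n^2$ on block $i$. For $s\in\{-1,1\}^n$, let $y_t=s_i$ on block $i$. Then
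$$
L_T(s)-L_T(\theta)\le\sum_{i=1}^n(s_i\theta_i-1)+\tfrac12,
\qquad
e^{-\operatorname{Reg}_T(h^s)}=\int e^{L_T(s)-L_T(\theta)}\pi(d\theta).
$$
The average of the last expression over $s$ is at most $e^{1/2}(e^{-1}\cosh 1)^n\le e^{(1-n)/2}$. So *every* prior on $\Theta$ has regret at least $(T^{1/3}-1)/2$ on some binary sequence. We shall reduce this to a constant.

Our assumptions concern only the score.

**A1** For every probability measure $\mu$ on $\mathcal H$ and every $y$,
$$
S\Big(\int Q^h\mu(dh),\,y\Big)\le-\frac1\gamma\log\int e^{-\gamma S(Q^h,y)}\mu(dh).
$$

**A2** There is $\kappa<\infty$ with the following property. For every $h\in\mathcal H_0$ and every $y$, some continuous linear functional $D_{h,y}$ satisfies
$$
S(Q^{h+v},y)\le S(Q^h,y)+D_{h,y}v+\kappa\|v\|^2\qquad\text{for all }v\in\mathcal H .
$$

Given $g$ and the data, write $D(v)=\sum_tD_{g_t,y_t}v_t$. Let $G$ be any bound on the norms of the $D_{g_t,y_t}$, so that $|D(v)|\le G\sqrt T\,\|v\|_T$.

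**Remark 1.** A1 says that the score is exp-concave in the forecast distribution. A2 is one-sided smoothness. We assume no convexity in $h$, and no continuity or identifiability in $\theta$.

Our starting point is a standard inequality.

**Lemma 1.** *Under A1 and A2, every probability measure $\rho$ on $\Theta$ with $\int\|h^\theta-g\|_T^2\,d\rho<\infty$ satisfies*
$$
\operatorname{Reg}_T(g)\le\frac{\operatorname{KL}(\rho\|\pi)}{\gamma}+\kappa\int\|h^\theta-g\|_T^2\,d\rho+\int D(h^\theta-g)\,d\rho .
$$

The usual choice of $\rho$ is the prior conditioned on a ball, which gives
$$
\operatorname{Reg}_T(g)\le\varphi(r)/\gamma+\kappa r^2+Gr\sqrt T. \tag{1}
$$
The last term is the source of the slow rate.

Define the *extrapolated model* by
$$
h_t^{\theta,\theta',c}=h_t^{\theta'}+c\,(h_t^{\theta}-h_t^{\theta'}). \tag{2}
$$
Under its prior, $\theta$, $\theta'$ and $c$ are independent. The first two have law $\pi$, and $c$ takes each value in $\{1,2,\dots\}$ with probability $1/(c(c+1))$. The *extrapolated posterior* is the prequential posterior of this model. The function $\varphi$ still refers to the original model and prior.

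**Theorem 2.** *Suppose that A1 and A2 hold. For every prior $\pi$, every data sequence, every competitor $g$, and all $r>0$ and $\delta\in[0,r]$, the extrapolated posterior satisfies*
$$
\operatorname{Reg}_T(g)\le\frac{\varphi(r)+5}{\gamma}+13\kappa r^2+\Big(\frac4\gamma+18\kappa\Big)\int_\delta^r\sqrt{\varphi(u)}\,du+4G\delta\sqrt T .
$$

The proof is in Appendix A. The posterior does not depend on $T$, $g$, $r$ or $\delta$, so the bound can be optimized after seeing the data.

In the example, let $\pi$ be uniform on the corners of $\Theta$, and take $r=2n^{-1/2}$ and $\delta=0$. For a corner $g$ we have $\varphi(r)=0$ and $\varphi\le n\log2$. The regret against every corner is therefore bounded by an absolute constant, on every real sequence.

For $\alpha>0$, put
$$
\mathcal R_T(\alpha)=\max\{T^{1/(1+2\alpha)},\,T^{1-\alpha}\}.
$$
The first term dominates when $\alpha\ge1/2$, and the second when $\alpha\le 1/2$.

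**Corollary 3.** *Suppose that A1 and A2 hold, that $T\ge2$, and that $\varphi(\epsilon\sqrt T)\le A\epsilon^{-1/\alpha}$ for all $\epsilon\in(0,1]$. Then the extrapolated posterior has $\operatorname{Reg}_T(g)\le C\,\mathcal R_T(\alpha)$, with an extra factor $\log T$ when $\alpha=1/2$. The constant $C$ depends only on $A,\alpha,\gamma,\kappa$ and $G$.*

**Remark 2.** Suppose that a class has $\epsilon$-covers of logarithmic size $O(\epsilon^{-1/\alpha})$, either uniformly or in the sequential sense of [15]. Give weight $2^{-j-1}$ to the uniform distribution on its $2^{-j}$-cover, for $j\ge0$. This prior satisfies the hypothesis of Corollary 3 for the whole class. The minimax rates of [15] are thus attained by a Gibbs posterior with a constant learning rate.

**Remark 3.** If the data are random and $g$ is a forecasting system fixed in advance, the expected regret is the expected difference of cumulative conditional predictive risks. Our bounds therefore control the risk used in [1], in expectation and under arbitrary dependence.

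### 2.3 Scoring rules

For independent $X,X'\sim Q$ on $\mathbb R^l$, consider
$$
S(Q,y)=2\,\mathbb E\,\omega(X-y)-\mathbb E\,\omega(X-X').
$$
The choice $\omega(z)=|z|$ gives the energy score used in [1]. The choice $\omega(z)=1-e^{-|z|^2/2}$ gives the Gaussian kernel score.

**Lemma 4.** *A1 and A2 hold in each of the following settings.*

1. *The log score with $Q^h=\mathcal N(h,1)$ and $\mathcal H_0=\mathcal H=\mathbb R$. Here $\gamma=1$ and $\kappa=1/2$.*
2. *The Brier score $(Q\{1\}-y)^2$ on $\{0,1\}$, with $\mathcal H=\mathbb R$, $\mathcal H_0=[0,1]$, and $Q^h\{1\}$ equal to $h$ clipped to $[0,1]$. Here $\gamma=1/2$ and $\kappa=1$.*
3. *The energy score on a compact $\mathcal Y\subset\mathbb R^l$ of diameter $\Delta$. The set $\mathcal H_0$ consists of all distributions on $\mathcal Y$, embedded in a Hilbert space $\mathcal H$ by the energy distance, and $Q^h$ is the one nearest to $h$. Here $\gamma\le1/(4\Delta)$, $\kappa=1$ and $G=2\sqrt{2\Delta}$.*
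4. *Generators on $\mathcal Y=\mathbb R^l$. For a latent variable $W$ in $[0,1]^k$, let $\mathcal H_0=\mathcal H$ be the space of $\mathbb R^l$-valued maps with $\|h\|^2=\mathbb E|h(W)|^2<\infty$. Let $Q^h$ be the law of*
$$
b\tanh(h(W))+\sigma\varepsilon, \tag{3}
$$
*where $b>0$, $\tanh$ acts coordinatewise, and $\varepsilon$ is independent and uniform on $[-1,1]^l$. Use either the energy score with $\sigma>0$ and $\gamma\le1/(11\,l(b+\sigma))$, or the Gaussian kernel score with $\sigma\ge0$ and $\gamma\le1/4$. Here $\kappa$ and $G$ depend only on $l,b,\sigma$. Moreover, the scores of any two mixtures of such forecasts differ by at most $1/(2\gamma)$.*

We verify this in Appendix B. Setting 3 applies Theorem 2 to any family of simulators on a compact space, with prior mass measured in energy distance.

Setting 4 allows unbounded observations. Since the sequence is arbitrary, $y_t$ may also be the residual from a baseline such as persistence or a physical model. Then (3) bounds only the learned correction.

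## 3 Prequential posteriors for DGFMs

We work in setting 4 of Lemma 4. At time $t$ the model receives an arbitrary input $x_t\in[0,1]^d$, such as transformed lagged observations and covariates.

**The model and the prior.** Let $f_\theta:[0,1]^{d+k}\to\mathbb R^l$ be a fully connected ReLU network with $L$ hidden layers of width $2T$ and an affine output layer. Put $h_t^\theta=f_\theta(x_t,\cdot)$. All weights and biases are independent Student-$t$ variables with $\nu\ge1$ degrees of freedom and scale $T^{-4L-12}$. The use of heavy tails with a very small scale comes from Castillo and Egels [11], who study well-specified regression.

We use the ordinary prequential posterior of this model. No extrapolation is needed, because a wide network already contains the combinations (2) of narrower ones.

### 3.1 An oracle inequality

Let $\mathcal N_m$ consist of the ReLU networks with $L$ hidden layers of width $T$ and at most $m$ nonzero parameters, all in $[-1,1]$. The approximation error of a competitor along the observed inputs is
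$$
a_m(g)=\min_{f\in\mathcal N_m}\Big(\frac1T\sum_{t=1}^T\mathbb E\,|f(x_t,W)-g_t(W)|^2\Big)^{1/2}.
$$

**Theorem 5.** *In setting 4 of Lemma 4, there are $C$ and $T_0$, depending only on $d,k,l,b,\sigma,\nu,\gamma$, with the following property. Let $T\ge T_0$, $1\le L\le T$ and $\Lambda=L\log T$. For every sequence $(x_t,y_t)$ and every competitor $g$, the prequential posterior above satisfies*
$$
\operatorname{Reg}_T(g)\le C\Lambda+C\sum_{m\in\{1,2,4,\dots\},\ m\le T}\min\Big\{\Lambda m,\ a_m(g)\sqrt{\Lambda mT}\Big\}.
$$

The argument behind (1) would give $\min_m\{\Lambda m+Ta_m(g)\}$ for bounded competitors. Theorem 5 replaces the factor $T$ in front of the approximation error by $\sqrt{\Lambda mT}$.

### 3.2 Minimax regret

Many dynamical systems are built from local interactions, which suggests the compositional classes of [23]. Fix integers $I\ge1$ and $w\ge\max(d+k,l)$, and a radius $B\ge2$. For $i\le I$, fix a dimension $1\le d_i\le d$ and a smoothness $s_i\ge1$.

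Consider maps $F_i:[0,1]^w\to[0,1]^w$ whose coordinates each depend on at most $d_i$ arguments and have $s_i$-Hölder norm at most $B$. The class $\mathcal G$ consists of the generators given by the first $l$ coordinates of
$$
F_I\circ\dots\circ F_1(x,W,0).
$$
Each $g\in\mathcal G$ defines the competitor $g_t=g(x_t,\cdot)$. Put $\alpha=\min_is_i/d_i$.

**Theorem 6.** *Use the energy score with $\sigma>0$ and a fixed $\gamma\le1/(11\,l(b+\sigma))$, and take $L=\lceil\log^2T\rceil$. For every class $\mathcal G$ as above there are $c,C>0$ such that the following hold for all large $T$.*

*(a) On every sequence $(x_t,y_t)$, the prequential posterior has*
$$
\sup_{g\in\mathcal G}\operatorname{Reg}_T(g)\le C(\log T)^6\,\mathcal R_T(\alpha).
$$

*(b) Every method that issues forecasts with finite mean has regret at least $c\,\mathcal R_T(\alpha)$ against some $g\in\mathcal G$, on some sequence $(x_t,y_t)$.*

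Theorems 5 and 6 are proved in Appendix C.

**Remark 4.** The architecture, the prior and the learning rate do not depend on $\mathcal G$. For $\alpha\ge1/2$, the regret per observation is at most $T^{-2\alpha/(1+2\alpha)}$ up to logarithms. This is the rate known for well-specified regression with independent data [23]. In this range, misspecification and arbitrary dependence do not change the exponent.

## 4 Prequential posteriors among all forecasting methods

Theorem 6 concerns particular classes. In two basic models, Theorem 2 is sharp enough to handle all classes at once, without logarithmic factors.

Competitors are now fixed vectors $\theta\in\mathbb R^T$, which forecast $\theta_t$ at time $t$. Take any deterministic forecasting method, which may use the past in any way. Let $R(\theta)\in[0,\infty]$ be the supremum of its regret against $\theta$ over all data sequences.

**Theorem 7.** *There is a universal constant $C$ such that the following hold for every $T$ and every such method.*

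*(a) In setting 1 of Lemma 4, let $\Theta\subseteq\mathbb R^T$ be closed and nonempty. There is a prior on $\Theta$ whose extrapolated posterior satisfies*
$$
\operatorname{Reg}_T(\theta)\le C\,(1+R(\theta))
$$
*for all $\theta\in\Theta$ and all data sequences.*

*(b) In setting 2 of Lemma 4, there is a prior on $[0,1]^T$ whose extrapolated posterior satisfies the same inequality for all $\theta\in[1/4,3/4]^T$ and all data sequences.*

The proof, in Appendix D, combines Theorem 2 with Talagrand's majorizing measure theorem [25] and the Bernoulli theorem of Bednorz and Latała [26]. The Brier score is half the energy score on $\{0,1\}$.

**Remark 5.** Apply (a) to the normalized maximum likelihood strategy [27], which has minimax regret. For every compact $\Theta$, a Bayes mixture over the lines through pairs of points of $\Theta$ is then minimax up to universal constants. The example in Section 2.2 shows that line segments would not suffice. Mourtada [24] characterized the value of this minimax regret by covering numbers and local Gaussian widths, and our proof uses the same two quantities.

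## 5 Conclusion

For smooth exp-concave scores, the slow rate of a misspecified Gibbs posterior can be removed by changing only the prior. It is enough that the prior extrapolates between pairs of forecasters, and wide networks with small-scale heavy-tailed weights do so already.

Our results concern the exact posterior and do not address the Monte Carlo error of the sampler in [1]. The network prior depends on the horizon, and its scale was chosen for the proof. The network results for the energy score also require output noise. It remains open whether the standard Gaussian priors used in [1] can attain the same adaptive rates.

## Appendix A Proofs of results related to the chaining bound

### A.1 Proof of Lemma 1

Let $Z_t=\int e^{-\gamma L_t}d\pi\in(0,1]$. By A1, $S(\bar Q_t,y_t)\le-\gamma^{-1}\log(Z_t/Z_{t-1})$. Summing over $t$ and applying the Gibbs variational inequality gives
$$
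\sum_{t\le T}S(\bar Q_t,y_t)\le-\frac1\gamma\log Z_T\le\int L_T\,d\rho+\frac{\operatorname{KL}(\rho\|\pi)}\gamma .
$$
Now apply A2 at $g_t$, with $v=h_t^\theta-g_t$, to each term of $L_T(\theta)$. ∎

### A.2 An extrapolation identity

**Lemma 8.** *Let $c_1,\dots,c_J\ge1$. There is a probability vector $(q_0,\dots,q_J)$, with $q_j\le1/c_j$ for $j\ge1$, such that any elements $v_0,\dots,v_J$ of a vector space satisfy*
$$
q_0v_0+\sum_{j=1}^Jq_j\big\{v_{j-1}+c_j(v_j-v_{j-1})\big\}=v_J .
$$

*Proof.* For $J=0$ take $q_0=1$. Given the weights for $J-1$, multiply them by $1-1/c_J$ and put $q_J=1/c_J$. The sum becomes
$$
(1-1/c_J)\,v_{J-1}+v_{J-1}/c_J+v_J-v_{J-1}=v_J. \qquad∎
$$

### A.3 Proof of Theorem 2

We may assume that the bound is finite. We may also assume $\delta>0$, since the case $\delta=0$ follows by letting $\delta\downarrow0$.

Put $r_j=2^{-j}r$ and $\varphi_j=\varphi(r_j)$. Let $J\ge0$ be the first index with $r_J\le4\delta$. For $1\le j\le J$ we have $r_{j+1}>\delta$. Since $\varphi$ is nonincreasing,
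$$
\Sigma:=\sum_{j=1}^Jr_j\sqrt{\varphi_j}\le2\sum_{j=1}^J\int_{r_{j+1}}^{r_j}\sqrt{\varphi(u)}\,du\le2\int_\delta^r\sqrt{\varphi(u)}\,du. \tag{4}
$$
In particular $\varphi_0,\dots,\varphi_J$ are finite. Let $\pi^{(j)}$ be $\pi$ conditioned on $\{\|h^\theta-g\|_T\le r_j\}$. Set
$$
c_j=\big\lceil 2^j+\sqrt{\varphi_j}/r_j\big\rceil\qquad(1\le j\le J),
$$
and take the weights $q_j$ from Lemma 8.

We define laws for $(\theta,\theta',c)$. Under $\rho_0$, let $(\theta,\theta')\sim\pi^{(0)}\otimes\pi$ and $c=1$. Under $\rho_j$, for $j\ge1$, let $(\theta,\theta')\sim\pi^{(j)}\otimes\pi^{(j-1)}$ and $c=c_j$. We apply Lemma 1 to the extrapolated model with $\rho=\sum_jq_j\rho_j$, writing $h=h^{\theta,\theta',c}$.

*The linear term.* Let $v_j=\int D(h^\theta-g)\,d\pi^{(j)}$. The mean of $D(h-g)$ is $v_0$ under $\rho_0$, and $v_{j-1}+c_j(v_j-v_{j-1})$ under $\rho_j$. By Lemma 8,
$$
\int D(h-g)\,d\rho=v_J\le G\sqrt T\,r_J\le4G\delta\sqrt T .
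$$

*The quadratic term.* Under $\rho_0$ we have $\|h-g\|_T\le r$. Under $\rho_j$,
$$
\|h-g\|_T\le c_jr_j+(c_j-1)r_{j-1}\le3c_jr_j .
$$
Using $q_j\le1/c_j$ and $\sum_{j\ge1}(2^j+1)4^{-j}=4/3$, we obtain
$$
\int\|h-g\|_T^2\,d\rho\le r^2+9\sum_{j=1}^Jc_jr_j^2\le13r^2+9\Sigma .
$$

*The divergence.* The divergence of $\rho_0$ from the extrapolated prior is $\varphi_0+\log2$. That of $\rho_j$ is at most $2\varphi_j+2\log(c_j+1)$. By the choice of $c_j$, we have $\varphi_j/c_j\le r_j\sqrt{\varphi_j}$. Also $\log(c+1)/c$ decreases in $c$, so
$$
\frac{\log(c_j+1)}{c_j}\le\frac{\log(2^j+1)}{2^j}\le(j+1)2^{-j}\log2 .
$$
By convexity, the divergence of $\rho$ is at most $\varphi(r)+2\Sigma+7\log2\le\varphi(r)+2\Sigma+5$.

Substituting these three estimates and (4) into Lemma 1 proves the theorem. ∎

### A.4 Proof of Corollary 3

Take $r=T^{1/(2+4\alpha)}$. Both $r^2$ and $\varphi(r)$ are $O(T^{1/(1+2\alpha)})$. For $u\le r$ we have $\sqrt{\varphi(u)}\le\sqrt A\,T^{1/(4\alpha)}u^{-1/(2\alpha)}$.

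If $\alpha>1/2$, take $\delta=0$. The integral is then $O(T^{1/(1+2\alpha)})$. If $\alpha\le1/2$, take $\delta=T^{1/2-\alpha}\le r$, so that $\delta\sqrt T=T^{1-\alpha}$. The integral is $O(T^{1-\alpha})$ for $\alpha<1/2$, and $O(\sqrt T\log T)$ for $\alpha=1/2$. ∎

## Appendix B Verification of the assumptions

We prove Lemma 4. Setting 1 is immediate, with equality in both assumptions.

### B.1 A representation of the energy score

We use the slicing argument of [8]. Let $du$ be the uniform probability on the unit sphere of $\mathbb R^l$. Then $|z|=\beta_l\int|\langle u,z\rangle|\,du$ for a constant $\beta_l$. Averaging this identity over a standard normal $z$ shows that $\beta_l\le\sqrt{\pi l/2}$.

In one dimension, the energy score of a distribution function $F$ is $2\int(F(s)-\mathbf 1\{y\le s\})^2ds$. Fix a radius $\varrho$ and define
$$
\phi(y)(u,s)=\sqrt{2\beta_l}\;\mathbf 1\{\langle u,y\rangle\le s\},\qquad |s|\le\varrho,
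$$
as an element of $L^2(du\,ds)$. Put $\mu_Q=\int\phi\,dQ$.

If $Q$ is supported in the ball of radius $\varrho$, the distribution functions of its projections do not depend on $Q$ for $|s|>\varrho$. Hence, for all $y\in\mathbb R^l$,
$$
S(Q,y)=\|\mu_Q-\phi(y)\|^2+S_0(y),\qquad\|\mu_Q-\phi(y)\|^2\le4\beta_l\varrho. \tag{5}
$$
The term $S_0(y)$ does not depend on $Q$, and it vanishes for $|y|\le\varrho$.

### B.2 Verifying A1

On a Hilbert space, the second derivative of $v\mapsto e^{-\gamma\|v\|^2}$ in a direction $z$ has the sign of $2\gamma\langle v,z\rangle^2-\|z\|^2$. So this function is concave on the ball $\|v\|^2\le1/(2\gamma)$. By Jensen's inequality, A1 holds whenever $S(Q,y)=\|V(Q,y)\|^2+S_0(y)$ with $V$ affine in $Q$ and $\|V\|^2\le1/(2\gamma)$. In that case any two scores at the same $y$ differ by at most $1/(2\gamma)$.

In setting 2 we have $\|V\|^2\le1$. In setting 3, choose the ball to contain $\mathcal Y$. Then (5) gives $\|V\|^2=S(Q,y)\le2\Delta$.

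For the energy score in setting 4, take $\varrho=(b+\sigma)\sqrt l$. Then (5) gives $\|V\|^2\le5.5\,l(b+\sigma)$. The Gaussian kernel score is the squared distance between the kernel mean embeddings of $Q$ and of the point mass at $y$, and it is at most $2$.

### B.3 Verifying A2

In setting 3, the set $\mathcal H_0=\{\mu_Q\}$ is convex and compact. The map $Q\mapsto\mu_Q$ is weakly continuous, and it is injective by the Cramér–Wold theorem. So $Q^h$ is well defined and continuous in $h$.

Projection onto $\mathcal H_0$ does not increase the distance to $\phi(y)\in\mathcal H_0$. For $h\in\mathcal H_0$ we therefore have
$$
S(Q^{h+v},y)\le\|h+v-\phi(y)\|^2=S(Q^h,y)+2\langle h-\phi(y),v\rangle+\|v\|^2 .
$$
Setting 2 is the same argument with $\phi(y)=y$.

In setting 4, let $\psi_1(z)=\mathbb E\,\omega(z+\sigma\varepsilon)$ and $\psi_2(z)=\mathbb E\,\psi_1(z-\sigma\varepsilon)$. Both have bounded, Lipschitz gradients. This is clear for the Gaussian kernel. For the energy score, $\nabla\psi_1(z)$ is the mean of $X/|X|$ with $X=z+\sigma\varepsilon$. The densities of $X$ at two centres $z,z'$ differ in $L^1$ by at most $\sqrt l\,|z-z'|/\sigma$, which gives the claim.

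With $W'$ an independent copy of $W$, we have $S(Q^h,y)=\mathbb E\,\Psi_y(h(W),h(W'))$, where
$$
\Psi_y(z,z')=2\psi_1(b\tanh z-y)-\psi_2(b\tanh z-b\tanh z').
$$
The gradient of $\Psi_y$ is bounded and Lipschitz, uniformly in $y$. Expanding $\Psi_y$ to first order and taking expectations gives A2, with uniform $\kappa$ and $G$. ∎

## Appendix C Proofs for DGFMs

Throughout, $T$ is large and the value of $C$ may change from line to line.

### C.1 Prior mass near a sparse network

Let $\theta^\circ$ have at most $2m$ nonzero coordinates, each of size at most $T^2-1$. Put $\eta=T^{-4L-7}$ and $E=\{\theta:\|\theta-\theta^\circ\|_\infty\le\eta\}$. We claim that
$$
\|h^\theta-h^{\theta^\circ}\|_T\le T^{-1/2}\quad\text{on }E,\qquad\text{and}\qquad-\log\pi(E)\le C\Lambda m. \tag{6}
$$

Let $K=T^2(2T+1)\le T^4$. On $E$, the units in layer $i$ are bounded by $K^i$. Their largest discrepancy $\Delta_i$ from the units of $f_{\theta^\circ}$ satisfies $\Delta_i\le K\Delta_{i-1}+\eta K^i$, with $\Delta_0=0$. So the outputs differ in Euclidean norm by at most $\sqrt l\,(L+1)\eta K^{L+1}\le1/T$. This proves the first claim.

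The network has at most $T^4$ parameters. Each exceeds $\eta$ in size with prior probability at most $CT^{-5}$. So the coordinates at which $\theta^\circ$ vanishes contribute a factor of at least $1/2$ to $\pi(E)$. The Student density has polynomial tails, so each remaining coordinate contributes at least a constant times $T^{-(\nu+1)(4L+14)}$. This proves the second claim.

### C.2 Proof of Theorem 5

All indices $m$ below are powers of two. Let $M$ be the largest one not exceeding $T$, and write $a_m=a_m(g)$.

Suppose first that $Ta_m^2>\Lambda m$ for all $m\le M$. Then the term $m=M$ of the asserted bound is $\Lambda M\ge T/2$. The result follows because the regret is at most $T/(2\gamma)$.

Otherwise, let $m_0$ be the first index with $Ta_{m_0}^2\le\Lambda m_0$. The minimum in the theorem equals $\Lambda m$ for $m<m_0$, and $a_m\sqrt{\Lambda mT}$ for $m\ge m_0$. Since $m_0=1+\sum_{m<m_0}m$, it suffices to prove
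$$
\operatorname{Reg}_T(g)\le C\Lambda m_0+C\sum_{m_0\le m\le M}a_m\sqrt{\Lambda mT}. \tag{7}
$$

Let $f_m\in\mathcal N_m$ attain $a_m$. Put $u_{m_0}=f_{m_0}$, and for $m_0<m\le M$ define
$$
e_m=\sqrt T\,a_{m/2}+T^{-1/2},\qquad c_m=\frac{2\sqrt{\Lambda m}}{e_m},\qquad u_m=f_{m/2}+c_m(f_m-f_{m/2}).
$$
Since $T^{-1/2}\le e_m\le2\sqrt{\Lambda m_0}$, we have $1\le c_m\le2T\sqrt\Lambda$.

To realize $u_m$, place $f_m$ and $f_{m/2}$ side by side and rescale their output layers. The resulting network has width $2T$ and at most $2m$ nonzero parameters, each of size at most $2c_m\le T^2-1$. For $m_0\le m\le M$, let $E_m$ be the box in (6) around the parameters of $u_m$.

Lemma 8 gives probabilities $q_m$, with $q_m\le1/c_m$ for $m>m_0$, such that $\sum_mq_mu_m=f_M$. Take
$$
\rho=\sum_mq_m\,\pi(\cdot\mid E_m),\qquad\text{and put}\qquad\Sigma=\sum_{m_0<m\le M}e_m\sqrt{\Lambda m}.
$$
By convexity and (6),
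$$
\operatorname{KL}(\rho\|\pi)\le C\Lambda m_0+C\sum_{m>m_0}\Lambda m/c_m\le C\Lambda m_0+C\Sigma .
$$
Since $\|u_m-g\|_T\le2c_me_m$ for $m>m_0$,
$$
\int\|h^\theta-g\|_T^2\,d\rho\le\frac2T+2Ta_{m_0}^2+8\sum_{m>m_0}c_me_m^2\le C\Lambda m_0+16\Sigma .
$$
For the linear term,
$$
\int D(h^\theta-g)\,d\rho\le D(f_M-g)+G\le G\,Ta_M+G\le G\,a_M\sqrt{2\Lambda MT}+G .
$$
Finally, $\Sigma\le\sqrt2\sum_{m_0\le m\le M}a_m\sqrt{\Lambda mT}+C\sqrt\Lambda$. Lemma 1 now gives (7). ∎

### C.3 Proof of Theorem 6(a)

We use the following consequence of Theorem 5 in [23]. Let a function on $[0,1]^{d'}$ have $s$-Hölder norm at most $B$. For every $n\ge2$, it is within $Cn^{-s/d'}$ in supremum norm of a ReLU network with depth at most $C\log n$ and at most $Cn\log n$ nonzero parameters, all in $[-1,1]$. The constant depends only on $s,d',B$.

Apply this, with $n\le T$, to each coordinate of each $F_i$. Clip the outputs to $[0,1]$ by $z\mapsto(1-(1-z_+)_+)_+$, and equalize the depths with identity layers. The $F_i$ are Lipschitz because $s_i\ge1$, so the composed network is within $Cn^{-\alpha}$ of $g$. After padding to depth $L$, it has at most $Cn\log^2T$ nonzero parameters.

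A network with at most $T$ nonzero parameters fits in width $T$, once units without outgoing weights are deleted. Using the zero network for small $m$, we obtain
$$
a_m(g)\le C(m/\log^2T)^{-\alpha}\qquad\text{for all }m\le T .
$$

Write $z=m/\log^2T$. Since $\Lambda\le2\log^3T$, each summand in Theorem 5 is at most
$$
C(\log T)^5\min\{z,\ z^{1/2-\alpha}\sqrt T\}.
$$
For $\alpha\ge1/2$ this minimum is at most $T^{1/(1+2\alpha)}$. For $\alpha<1/2$ it is at most $T^{1-\alpha}$, because $z\le T$. There are $O(\log T)$ summands. ∎

### C.4 Proof of Theorem 6(b)

Choose $i$ with $s_i/d_i=\alpha$. Divide $[0,1]^{d_i}$ into $N=n^{d_i}\le T$ equal cells. In each cell place a rescaled smooth bump whose value at the centre is $\pm a$, where $a=c_0N^{-\alpha}$.

Let the first coordinate of $F_i$ be $1/2$ plus the sum of these bumps, and let its other coordinates equal $1/2$. Let all the other maps be the identity. For small $c_0$, every choice of signs gives a member of $\mathcal G$.

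Let the first $d_i$ coordinates of $x_t$ cycle through the cell centres. Let $h^\circ$ be the constant generator $(1/2,\dots,1/2)$, and draw $Y_t$ independently from $Q^{h^\circ}$. The score is proper, so no method has a smaller expected cumulative score than $Q^{h^\circ}$.

By Appendix B.3, adding a constant $v$ to the first coordinate of $h^\circ$ changes the score at time $t$ by at most $v\xi_t+\kappa v^2$, where
$$
\xi_t=2b\tanh'(1/2)\;\partial_1\psi_1(b\tanh h^\circ-Y_t).
$$
Integrating over $\varepsilon_1$ shows that $\partial_1\psi_1(z)$ is odd in $z_1$ and positive for $z_1>0$. So the $\xi_t$ are independent, identically distributed, symmetric and almost surely nonzero. By Khintchine's inequality, a sum of $m$ of them has mean absolute value at least $c_1\sqrt m$.

Each centre is visited at least $T/(2N)$ times. Choosing the signs in hindsight shows that the expected regret against the best member of $\mathcal G$ is at least
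$$
c_1a\sqrt{NT/2}-\kappa a^2T .
$$
If $N$ is at least a fixed multiple of $T^{1/(1+2\alpha)}$ and $c_0$ is small, this is at least $c_2N^{1/2-\alpha}\sqrt T$. Taking $N$ of order $T^{1/(1+2\alpha)}$, and then of order $T$, gives the two terms of $\mathcal R_T(\alpha)$. Some realization of the data has regret at least as large as the expectation. ∎

## Appendix D Proof of Theorem 7

All constants in this appendix are universal. For $E\subset\mathbb R^T$, write
$$
\mathsf w(E)=\mathbb E\sup_{v\in E}\langle v,Z\rangle,\qquad\mathsf b(E)=\mathbb E\sup_{v\in E}\langle v,\epsilon\rangle,
$$
where $Z$ is standard normal and $\epsilon$ is a vector of independent uniform signs. We use two published results.

**Majorizing measure theorem** [25]. *Every nonempty compact $E\subset\mathbb R^T$ carries a probability measure $\mu$ with*
$$
\sup_{v\in E}\int_0^\infty\sqrt{-\log\mu\{v':|v'-v|\le u\}}\;du\le C\,\mathsf w(E).
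$$

**Bernoulli theorem** [26]. *Every nonempty bounded $E\subset\mathbb R^T$ is contained in a sum $E_1+E_2$ with $\sup_{v\in E_1}\|v\|_1\le C\,\mathsf b(E)$ and $\mathsf w(E_2)\le C\,\mathsf b(E)$.*

For each integer $j\ge1$, let $A_j$ be the set of competitors in the statement that have $R(\theta)\le j$. It is closed, because $R$ is a supremum of continuous functions. It suffices to find one prior with regret at most $Cj$ on $A_j$ for every $j$. If all the $A_j$ are empty, there is nothing to prove.

### D.1 Construction of the prior

Suppose that for each $j$ we are given at most $e^{Cj}$ compact sets, called *pieces*. Suppose that each has diameter at most $r=C\sqrt j$ and Gaussian width at most $Cj$.

Average the majorizing measures of the pieces at level $j$. Give this average weight $2^{-j}$, sum over the nonempty levels, and normalize. If $\theta$ lies in a piece of level $j$ with majorizing measure $\mu$, then
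$$
\varphi(u)\le C'j-\log\mu\{v:|v-\theta|\le u\}.
$$
Hence $\varphi(r)\le C'j$ and $\int_0^r\sqrt{\varphi(u)}\,du\le r\sqrt{C'j}+C'j$. Theorem 2 with $\delta=0$ gives $\operatorname{Reg}_T(\theta)\le C''j$. It remains to find the pieces.

### D.2 The log score

Let $p_\theta$ be the density of $\mathcal N(\theta,I)$. Let $\hat p$ be the joint density defined by the method's forecasts. Then $p_\theta\le e^j\hat p$ for $\theta\in A_j$, so
$$
\int\sup_{\theta\in A_j}p_\theta(y)\,dy\le e^j. \tag{8}
$$

Put $n=\lceil3e^j\rceil$ and $r^2=8\log(2n)$. Suppose that $A_j$ contains $n$ points at mutual distances greater than $r$. The Gaussian centred at each of them gives its Voronoi cell probability at least $1-ne^{-r^2/8}=1/2$. The left side of (8) is then at least $n/2>e^j$, a contradiction.

So fewer than $n$ closed balls of radius $r$, centred in $A_j$, cover $A_j$. Let $E$ be the intersection of $A_j$ with one of them, with centre $\theta^\circ$. By (8) and Jensen's inequality,
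$$
e^j\ge\mathbb E\sup_{\theta\in E}\exp\big\{\langle\theta-\theta^\circ,Z\rangle-\tfrac12|\theta-\theta^\circ|^2\big\}\ge\exp\{\mathsf w(E)-r^2/2\}.
$$
Thus $\mathsf w(E)\le Cj$. These sets are the required pieces, and they lie in $\Theta$. This proves (a).

### D.3 The Brier score

Let $P_\theta$ be the product Bernoulli law with mean $\theta$, and let $\hat\theta_t$ be the method's forecasts. For $\theta\in A_j$, taking the expectation of the regret under $P_\theta$ gives
$$
\mathbb E_\theta\sum_t(\hat\theta_t-\theta_t)^2\le j .
$$
Clipping the forecasts to $[1/4,3/4]$ preserves this inequality. The clipped forecasts define a joint law $\hat P$, and the chain rule gives $\operatorname{KL}(P_\theta\|\hat P)\le16j/3$.

Put $n=\lceil e^{13j}\rceil$ and $r^2=2\log(2n)$. Suppose that $A_j$ contains $n$ points at mutual distances greater than $r$. The Hellinger affinity of $P_\theta$ and $P_{\theta'}$ is at most $e^{-|\theta-\theta'|^2/2}$. So maximum likelihood identifies each of these points with error probability at most $1/2$. Fano's inequality then gives $\frac12\log n\le16j/3+\log2$, which is false.

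As before, $A_j$ is covered by fewer than $n$ sets $E\subseteq A_j$, each within distance $r$ of a centre $\theta^\circ\in A_j$. Fix one of them and let $Y\sim P_{\theta^\circ}$. The method's expected score is at least that of $\theta^\circ$. Therefore
$$
j\ge\mathbb E\sup_{\theta\in E}\big\{2\langle\theta-\theta^\circ,Y-\theta^\circ\rangle-|\theta-\theta^\circ|^2\big\}.
$$
We can generate $Y_t$ by first drawing a sign $\epsilon_t$ and then a Bernoulli variable with mean $\theta_t^\circ+\epsilon_t/4$. Conditioning on the signs and applying Jensen's inequality gives $\mathsf b(E-\theta^\circ)\le2(j+r^2)\le Cj$.

By the Bernoulli theorem, each $\theta\in E$ can be written as $\theta^\circ+v+v'$. Here $\|v\|_1\le Cj$, and $v'$ ranges over a set of Gaussian width at most $Cj$. Let $\tilde\theta$ be $\theta^\circ+v'$ clipped coordinatewise to $[0,1]$. Then $|\theta_t-\tilde\theta_t|\le\min(|v_t|,1)$, so
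$$
|\theta-\tilde\theta|^2\le\|\theta-\tilde\theta\|_1\le Cj .
$$

Let $\tilde E$ be the closure of $\{\tilde\theta:\theta\in E\}$. Its diameter is at most $C\sqrt j$. Clipping is a contraction, so the Sudakov–Fernique inequality gives $\mathsf w(\tilde E)\le Cj$.

Use the sets $\tilde E$ as pieces in Appendix D.1. The regret against $\tilde\theta$ is then at most $Cj$. The cumulative scores of $\theta$ and $\tilde\theta$ differ by at most $2\|\theta-\tilde\theta\|_1\le Cj$, which proves (b). ∎
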